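\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ls}{L_{sub}}
\newcommand{\Lc}{L_{con}}
\newcommand{\Lh}{\widehat L_{con}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Second-Order Diffusion Rate for Networks Weakly Coupled Through Single Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider diffusion on connected, undirected, weighted graphs that are joined, through one node each, by a connected graph whose weights are scaled by $\epsilon$. Yi, Das, Patterson, Bamieh, and Zhang found the diffusion rate to second order in $\epsilon$ by analytic perturbation theory. We give a short, elementary proof of their theorem. The pseudoinverse of the Laplacian is an affine function of $1/\epsilon$, and one Rayleigh quotient estimate for it yields both coefficients. The proof gives an explicit error bound on the reciprocal of the rate for every $\epsilon>0$. It also identifies the eigenvector that must be used in the formula when the first-order eigenvalue is repeated. The same estimate covers the other slow eigenvalues, and recovers the result that connecting nodes of maximum information centrality are optimal to second order.
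\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} several networks are joined by a few weak links, diffusion has two time scales. Each network equilibrates quickly, while the differences between networks decay slowly. The slowest rate is the spectral gap $\alpha(L)$ of the Laplacian $L$ of the resulting \emph{Network of Networks} (NoN).

Yi, Das, Patterson, Bamieh, and Zhang~\cite{Yi} studied connected, undirected subgraphs with one connecting node each, joined by a connected graph whose weights are scaled by $\epsilon$. Their main result \cite[Theorems IV.2 and IV.3]{Yi} is that, as $\epsilon\to0$,
\begin{equation}\label{main.eq}
\alpha(L)=\epsilon\mu_2-\epsilon^2\mu_2^2\,u_2^TSu_2+O(\epsilon^3).
\end{equation}
Here $\mu_2$ is the smallest positive eigenvalue of the connecting Laplacian normalized by the subgraph sizes, and $u_2$ is a unit eigenvector for it. The diagonal matrix $S$ measures how peripheral each connecting node is in its subgraph.

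We prove (\ref{main.eq}) by working with the pseudoinverse $L^\dagger$. On vectors whose entries sum to zero, the quadratic form of $\epsilon L^\dagger$ is exactly that of $H+\epsilon G$, for two matrices that do not depend on $\epsilon$. The largest eigenvalue of $H$ is $1/\mu_2$, and $G$ reduces to $S$ on vectors that are constant on each subgraph. Both coefficients in (\ref{main.eq}) can therefore be read off from one test vector, and completing a square shows that this vector is nearly optimal. The whole proof is Lemma~\ref{series.lem} and Theorem~\ref{gap.thm}.

We do not assume that $\mu_2$ is simple. When it is repeated, the statement in~\cite{Yi} leaves the choice of $u_2$ open. Our proof shows that $u_2$ must maximize $u^TSu$ among the unit eigenvectors, and an example shows that the choice matters.

\subsubsection*{Related work}
The proof in~\cite{Yi} quotes the analyticity of eigenvalue branches and the first- and second-order perturbation formulas at a multiple eigenvalue. It then builds a full eigenbasis of the uncoupled system and sums over it. Our proof needs none of these steps.

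The closest later work is by Grimaldi, Gabrielli, and Villegas~\cite{GGV}, who treat subgraphs that are all copies of one rooted graph. They express $1/\alpha(L)$ approximately as a sum of two relaxation times, with two-sided bounds \cite[Eq.~(A2)]{GGV}. This series law, and the lower bound in our Theorem~\ref{gap.thm}, are theirs in that case. Their upper bound is different from ours, and we do not claim to improve it. Their argument separates variables and analyzes a scalar resolvent equation through the eigenvectors of the subgraph. The separation uses the fact that the subgraphs are identical. Our argument uses no resolvent and allows the subgraphs to differ.

Both of our steps rest on classical ideas. Lemma~\ref{series.lem} is a matrix form of the additivity of effective resistance across a cut vertex~\cite{KR}. Mackin and Patterson~\cite{MP} used effective resistances in this model to choose connecting nodes that optimize coherence, and \cite{RZB,Gago} give formulas for the pseudoinverse of two joined graphs. Kirkland, Neumann, and Shader~\cite{KNS} studied the spectral gap through inverses of grounded Laplacians, which are the blocks of our $G$. The eigenvalue estimate is an elementary instance of first-order eigenvalue sensitivity~\cite{HY}, with an error of the type found in quadratic residual bounds~\cite{Mathias}. We prove both steps directly. Our contribution is to combine them into a proof of (\ref{main.eq}).

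\subsubsection*{Outline}
Section~\ref{model.sec} fixes the model, and Section~\ref{back.sec} lists the linear algebra that we use. Section~\ref{analysis.sec} proves (\ref{main.eq}) and then gives extensions and examples. Section~\ref{concl.sec} concludes.

\section{System Model}\label{model.sec}

\subsection{Diffusion Dynamics}
The following setting, taken from~\cite{Yi}, is assumed throughout. Let $\mathcal G_1,\dots,\mathcal G_D$, $D\ge2$, be disjoint, connected, undirected graphs with positive edge weights. The subgraph $\mathcal G_k$ has $N_k$ nodes, Laplacian $L_k$, and one \emph{connecting node} $s_k$. Put $N=\sum_kN_k$ and $\Ls=\diag(L_1,\dots,L_D)$.

The nodes $s_1,\dots,s_D$ are joined by a connected, undirected \emph{connecting graph} with positive edge weights. Its $D\times D$ Laplacian is $\Lh$, and $\Lc$ is the same matrix padded with zeros to size $N\times N$. For $\epsilon>0$, the dynamics are
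\[
\dot x=-Lx,\qquad L=\Ls+\epsilon\Lc .
\]
The kernel of $L$ is spanned by the all-ones vector $\one$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\begin{definition}
The \emph{diffusion rate}, or \emph{spectral gap}, is $\alpha(L)=\lambda_2$.
\end{definition}

In all asymptotic statements, the graphs are fixed and only the coupling tends to zero.

\subsection{Connection to Consensus}
In the discrete-time model of~\cite{Yi}, each connecting edge has its weight scaled by $\beta>0$ and is active at each step with probability $p>0$, independently of the current state. The expected state is multiplied at each step by
\[
\overline A=I-\Ls-p\beta\Lc .
\]
As in~\cite{Yi}, $\rho_{ess}(\overline A)$ denotes the second largest eigenvalue of $\overline A$. It equals $1-\alpha(L)$ with $\epsilon=p\beta$.

\section{Background on Symmetric Matrices}\label{back.sec}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Let $K$ be a symmetric operator on a finite-dimensional Euclidean space. Its pseudoinverse $K^\dagger$ is obtained by inverting the nonzero eigenvalues. Thus $\ker K^\dagger=\ker K$, and $KK^\dagger x=x$ for $x\perp\ker K$. The largest eigenvalue of $K$ is the maximum of $x^TKx$ over unit vectors. The proof of (\ref{main.eq}) needs only these facts.

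For the other eigenvalues we use the Courant--Fischer theorem~\cite{HJ}. If $\kappa_j$ is the $j$th largest eigenvalue of $K$, and the subspaces $X_+$ and $X_-$ have dimension $j$ and codimension $j-1$, respectively, then
\begin{equation}\label{cf.eq}
\min_{x\in X_+,\,\|x\|=1}x^TKx\le\kappa_j\le\max_{x\in X_-,\,\|x\|=1}x^TKx .
\end{equation}
Equality holds for suitable subspaces, so $\kappa_j$ is monotone in the quadratic form of $K$.

\section{Analysis}\label{analysis.sec}

\subsection{The Spectral Gap}
We first define the matrices that appear in (\ref{main.eq}). They are called $\widehat{\mathbf M}$ and $\widehat{\mathcal S}$ in~\cite{Yi}.

\begin{definition}
With $R=\diag(N_1,\dots,N_D)$, let
\[
M=R^{-1/2}\Lh R^{-1/2},\quad
S=\diag\big(N_kL_k^\dagger(s_k,s_k)\big).
\]
\end{definition}

The kernel of $M$ is spanned by $R^{1/2}\one$, and we write its eigenvalues as $0=\mu_1<\mu_2\le\dots\le\mu_D$.

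Define two $N\times D$ matrices $V$ and $E$. Column $k$ of $V$ is $N_k^{-1/2}$ times the indicator vector of $\mathcal G_k$. Column $k$ of $E$ is $N_k^{1/2}$ times the indicator vector of $s_k$. The columns of $V$ span $\ker\Ls$, and the definitions give
\begin{gather*}
V^TV=E^TV=I,\qquad VR^{1/2}\one=\one,\\
\Lc=EME^T,\qquad S=E^T\Ls^\dagger E .
\end{gather*}
With $Q=I-EV^T$, set
\[
H=VM^\dagger V^T,\qquad G=Q^T\Ls^\dagger Q .
\]
Both matrices are positive semidefinite and independent of $\epsilon$.

\begin{lemma}\label{series.lem}
We have $V^TGV=S$. For all $\epsilon>0$ and $x\perp\one$,
\begin{equation}\label{series.eq}
\epsilon\,x^TL^\dagger x=x^T(H+\epsilon G)x .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim follows from $QV=V-E$ and $\Ls^\dagger V=0$. For the second, note that $LV=\epsilon EM$, and hence $LQ^T=L-\epsilon EME^T=\Ls$. Also, $V^Tx\perp\ker M$ because $x\perp\one$, and $Qx\perp\ker\Ls$ because $V^TQ=0$. Therefore
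\begin{align*}
L(\epsilon^{-1}H+G)x&=EMM^\dagger V^Tx+\Ls\Ls^\dagger Qx\\
&=EV^Tx+Qx=x .
\end{align*}
Multiply on the left by $\epsilon x^TL^\dagger$ and use $x^TL^\dagger L=x^T$.
\end{IEEEproof}

In electrical terms, $x$ is a vector of injected currents. The net current of each subgraph has to leave through its connecting node, so the energy $x^TGx$ dissipated inside the subgraphs does not depend on $\epsilon$. The connecting edges dissipate the rest, $x^THx/\epsilon$.

Since $V$ has orthonormal columns, the nonzero eigenvalues of $H$ are $1/\mu_2\ge\dots\ge1/\mu_D$. The eigenspace of $1/\mu_i$ is $V\ker(M-\mu_iI)$, which is orthogonal to $\one=VR^{1/2}\one$. Let $g_i>0$ be the distance from $1/\mu_i$ to the nearest different eigenvalue of $H$, including $0$, and let $\tau=\|G\|$.

\begin{theorem}\label{gap.thm}
Let $u_2$ maximize $u^TSu$ over the unit vectors with $Mu=\mu_2u$, and put $\sigma_2=u_2^TSu_2$. For every $\epsilon>0$,
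\begin{equation}\label{gap.eq}
0\le\frac1{\alpha(L)}-\frac1{\epsilon\mu_2}-\sigma_2\le\frac{\epsilon\tau^2}{g_2}.
\end{equation}
Consequently, $\alpha(L)=\epsilon\mu_2-\epsilon^2\mu_2^2\sigma_2+O(\epsilon^3)$ as $\epsilon\to0$.
\end{theorem}

\begin{IEEEproof}
By (\ref{series.eq}), $\epsilon/\alpha(L)$ is the maximum of $x^T(H+\epsilon G)x$ over unit vectors $x\perp\one$. The choice $x=Vu_2$ gives the value $1/\mu_2+\epsilon\sigma_2$, which proves the lower bound.

For the upper bound, write a unit vector as $x=y+z$, where $y$ is its orthogonal projection onto the top eigenspace of $H$. Since $V^TGV=S$, we have $y^TGy\le\sigma_2\|y\|^2\le\sigma_2$. Thus
\begin{align*}
x^THx&\le1/\mu_2-g_2\|z\|^2,\\
x^TGx&=y^TGy+z^TG(x+y)\le\sigma_2+2\tau\|z\| .
\end{align*}
As $2\epsilon\tau t-g_2t^2\le\epsilon^2\tau^2/g_2$ for every real $t$, it follows that
\[
x^T(H+\epsilon G)x\le1/\mu_2+\epsilon\sigma_2+\epsilon^2\tau^2/g_2 .
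\]
This proves (\ref{gap.eq}). Taking reciprocals gives $\alpha(L)=\epsilon\mu_2/(1+\epsilon\mu_2\sigma_2+O(\epsilon^2))$, and the expansion follows.
\end{IEEEproof}

This completes the proof of (\ref{main.eq}), and so of both Theorem IV.2 and Theorem IV.3 of~\cite{Yi}. If $\mu_2$ is simple, $u_2$ is unique up to sign and no maximization is involved.

\subsection{The Other Slow Eigenvalues and the Connecting Nodes}
The same estimate applies to $\lambda_2,\dots,\lambda_D$. Choose orthonormal vectors $u_2,\dots,u_D$ with $Mu_i=\mu_iu_i$ that diagonalize the quadratic form of $S$ within each eigenspace of $M$. Order them so that $\sigma_i=u_i^TSu_i$ is nonincreasing within each eigenspace. This agrees with the earlier definition of $\sigma_2$.

\begin{theorem}\label{all.thm}
For $2\le i\le D$ and every $\epsilon>0$,
\[
\left|\frac1{\lambda_i}-\frac1{\epsilon\mu_i}-\sigma_i\right|\le\frac{\epsilon\tau^2}{g_i}.
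\]
Consequently, $\lambda_i=\epsilon\mu_i-\epsilon^2\mu_i^2\sigma_i+O(\epsilon^3)$ as $\epsilon\to0$.
\end{theorem}

\begin{IEEEproof}
Let $X_+$ be the span of $Vu_2,\dots,Vu_i$, and let $X_-$ be the orthogonal complement of $Vu_2,\dots,Vu_{i-1}$ in $\one^\perp$. Put $H'=H-\mu_i^{-1}I$ and $G'=G-\sigma_iI$. Then $\|G'\|\le\tau$, because $\sigma_i$ and the eigenvalues of $G$ lie in $[0,\tau]$.

Write a unit vector $x\in X_\pm$ as $y+z$, where $y$ is its orthogonal projection onto $\ker H'$. The vector $y$ is a combination of those $Vu_j$ with $\mu_j=\mu_i$ and $\pm(i-j)\ge0$, so $\pm y^TG'y\ge0$. The vector $z$ is a combination of eigenvectors of $H'$ whose eigenvalues have sign $\pm$, so $\pm x^TH'x\ge g_i\|z\|^2$. Using $x^TG'x=y^TG'y+z^TG'(x+y)$, we obtain
\[
\pm x^T(H'+\epsilon G')x\ge g_i\|z\|^2-2\epsilon\tau\|z\|\ge-\frac{\epsilon^2\tau^2}{g_i}.
\]
By (\ref{series.eq}), the quadratic form of $H'+\epsilon G'$ on $\one^\perp$ has $(i-1)$th largest eigenvalue $\epsilon/\lambda_i-1/\mu_i-\epsilon\sigma_i$. Applying (\ref{cf.eq}) with $j=i-1$ gives the bound, and taking reciprocals gives the expansion.
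\end{IEEEproof}

We can now recover \cite[Corollary IV.4]{Yi} by the monotonicity argument given there. Let
\[
r_k(s,v)=L_k^\dagger(s,s)+L_k^\dagger(v,v)-2L_k^\dagger(s,v)
\]
be the effective resistance in $\mathcal G_k$. The \emph{information centrality}~\cite{SZ} of a node $s$ of $\mathcal G_k$ is $N_k/\sum_vr_k(s,v)$, taken to be infinite if $N_k=1$.

\begin{corollary}
Fix the subgraphs and $\Lh$, and let $2\le i\le D$. The first-order term $\epsilon\mu_i$ of $\lambda_i$ does not depend on the connecting nodes. The second-order approximation $\epsilon\mu_i-\epsilon^2\mu_i^2\sigma_i$ is largest when every $s_k$ has maximum information centrality in $\mathcal G_k$.
\end{corollary}

\begin{IEEEproof}
The matrix $M$ does not depend on the connecting nodes. Since $L_k^\dagger\one=0$, we have $\sum_vr_k(s_k,v)=S(k,k)+\tr L_k^\dagger$. The most central nodes therefore minimize every entry of the diagonal matrix $S$. The $\sigma_i$ are the ordered eigenvalues of the form of $S$ on fixed subspaces, so by (\ref{cf.eq}) they are minimized as well.
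\end{IEEEproof}

\subsection{Analytical Examples}

\subsubsection{Two Subgraphs}
For $D=2$ and a connecting edge of unit weight, $\mu_2=N/(N_1N_2)$ and $u_2=(\sqrt{N_2},-\sqrt{N_1})^T/\sqrt N$. With $c=L_1^\dagger(s_1,s_1)+L_2^\dagger(s_2,s_2)$, Theorem~\ref{gap.thm} gives
\[
\alpha(L)=\frac{N}{N_1N_2}\,(\epsilon-c\,\epsilon^2)+O(\epsilon^3).
\]
If each subgraph is a single unit edge, this is $\epsilon-\epsilon^2/2+O(\epsilon^3)$, in agreement with the exact value $1+\epsilon-\sqrt{1+\epsilon^2}$.

\subsubsection{Equally Sized Subgraphs and a Repeated Eigenvalue}
If all $N_k$ are equal, then $M=(D/N)\Lh$, so $M$ inherits the multiplicities of $\Lh$. For example, join three paths on three nodes by a triangle, with all weights equal to one before scaling. Connect the first path at an end and the other two at their centers. Then
\[
M=I-\tfrac13\one\one^T,\qquad S=\diag\big(\tfrac53,\tfrac23,\tfrac23\big).
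\]
Every unit vector $u\perp\one$ is an eigenvector for $\mu_2=\mu_3=1$, and $u^TSu$ ranges over $[2/3,4/3]$. Our theorems give
\[
\alpha(L)=\epsilon-\tfrac43\epsilon^2+O(\epsilon^3),\qquad
\lambda_3=\epsilon-\tfrac23\epsilon^2+O(\epsilon^3).
\]
Thus (\ref{main.eq}) holds here only for $u_2=\pm(2,-1,-1)^T/\sqrt6$.

\subsection{Convergence Rate of the Expected System}
Setting $\epsilon=p\beta$ in Theorem~\ref{gap.thm} gives \cite[Corollary IV.7]{Yi}.

\begin{corollary}
For fixed $\beta>0$, as $p\to0$,
\[
\rho_{ess}(\overline A)=1-p\beta\mu_2+p^2\beta^2\mu_2^2\sigma_2+O(p^3).
\]
\end{corollary}

\section{Conclusion}\label{concl.sec}
For undirected subgraphs with one connecting node each, the second-order diffusion rate follows from an exact identity for $L^\dagger$ and a Rayleigh quotient estimate. The argument includes repeated eigenvalues and gives an explicit remainder. It relies on the single connecting node: with several, the currents inside a subgraph can depend on $\epsilon$. We have not treated the mean square convergence rate, which is analyzed separately in~\cite{Yi}.

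\end{document}
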